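# The Exact Rate of Top-K Memory-Based Distributed SGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

In memory-based distributed SGD (M-DSGD), each worker sends a few coordinates of its momentum and stores the rest. Upper bounds for this method are known, but they do not tell whether momentum helps or how many workers can be used efficiently. We determine the dimension-free worst-case rate of M-DSGD with the top-K mask and a tuned constant learning rate on smooth non-convex problems. The result holds up to absolute constants, jointly in the momentum, the compression ratio, the number of workers, the noise and the data heterogeneity. Without momentum, the rate contains a $T^{-2/3}$ term that neither more workers nor any learning rate schedule can remove, even with i.i.d. data and additive noise. Tuned momentum on the workers lowers this term to exactly $T^{-3/4}$, which extends linear speedup from $T^{1/3}$ to $T^{1/2}$ workers. Momentum on the server gives no improvement. It also follows that top-K can be polynomially slower than a random mask.

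## 1 Introduction

Training a model with $p$ workers amounts to solving

$$\min_{w\in\mathbb R^d}F(w):=\frac1p\sum_{k=1}^pF_k(w),\qquad F_k(w)=\mathbb E_{\omega\sim\mathcal D_k}f(w;\omega),$$

where $\mathcal D_k$ is the data of worker $k$. Distributed SGD (DSGD) averages the workers' stochastic gradients. Its leading error term after $T$ iterations is of order $1/\sqrt{pT}$, a property called linear speedup. The price is that every worker sends $d$ numbers per iteration.

Sparse communication lowers this price. A worker sends $q$ coordinates, usually the largest ones (top-K), and keeps the others in a memory (Aji and Heafield, 2017; Alistarh et al., 2018; Stich et al., 2018). Lin et al. (2018) observed that the method works better when momentum is applied on the workers, before sparsification. Zhao, Gao and Li (2019) named this scheme M-DSGD and gave convergence bounds for it.

Their bounds get worse as the momentum grows, as does the compression term in the bound of Zheng et al. (2019). Without momentum, the bound of Stich (2020) has a $T^{-2/3}$ term that does not decrease with $p$. Upper bounds cannot show whether these features belong to the algorithm or to its analysis. We settle this with a new upper bound and matching lower bounds. Table 1 gives a comparison.

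**Table 1.** Mean squared gradient norm for top-K with i.i.d. data. Here $\tau=d/q$, $M=1/(1-\beta)$, $\rho=L\Delta/T$ and $\Lambda=\sigma^2/(\rho\tau^2)\ge1$, and $G^2$ bounds the second moment of the gradients. The trivial cap $L\Delta$ is omitted.

| | momentum | rate | linear speedup up to |
|---|---|---|---|
| Zhao et al. (2019) | workers | $O(G\sqrt{\rho(\tau+M)})$ | not shown |
| Stich (2020) | none | $O(\sqrt{\rho\sigma^2/p}+\rho^{2/3}(\tau\sigma^2)^{1/3})$ | at least $\Lambda^{1/3}$ |
| This paper | none, best schedule | $\Theta(\sqrt{\rho\sigma^2/p}+\rho^{2/3}(\tau\sigma^2)^{1/3})$ | $p\asymp\Lambda^{1/3}$ |
| This paper | server, tuned | $\Theta(\sqrt{\rho\sigma^2/p}+\rho^{2/3}(\tau\sigma^2)^{1/3})$ | $p\asymp\Lambda^{1/3}$ |
| This paper | workers, tuned | $\Theta(\sqrt{\rho\sigma^2/p}+\rho^{3/4}(\tau\sigma)^{1/2})$ | $p\asymp\Lambda^{1/2}$ |

Our contributions are the following.

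- We find the worst-case rate of top-K M-DSGD for every momentum $\beta$ (Theorem 6). The lower bounds concern top-K itself, with any rule for ties, and use no adversarial compressor. To our knowledge, tightness was not known even for $\beta=0$.
- We prove that momentum gives a polynomial improvement when applied before sparsification, and none when applied after it (Corollary 7 and Theorem 12).
- We prove that top-K, although it leaves the smallest residual in each iteration, can be polynomially slower than a random mask (Section 7).

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and a bar for an average over workers. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For a random sequence, $\|x\|_T^2=\frac1T\sum_{t<T}\mathbb E\|x_t\|^2$. We take $w_0=0$ and assume that $\tau=d/q\ge2$ is an integer.

**Definition 1 (problem class).** A problem belongs to $\mathcal P$ if the following hold.

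- $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.
- $\frac1p\sum_k\|\nabla F_k(w)-\nabla F(w)\|^2\le\zeta^2$ for all $w$. We set $\zeta=0$ when $p=1$.
- Worker $k$ observes $G_{t,k}=\nabla F_k(w_t)+\xi_{t,k}$. Given the past, the vectors $\xi_{t,1},\dots,\xi_{t,p}$ are independent and centered, with $\mathbb E\|\xi_{t,k}\|^2\le\sigma^2$.

**Definition 2 (admissible mask).** A mask $m\in\{0,1\}^d$ for a vector $v$ is admissible if it is chosen without knowledge of later samples and $\mathbb E[\|m\odot v\|^2\mid v,\text{past}]\ge\|v\|^2/\tau$.

The top-K mask, which selects $q$ entries of largest modulus, is admissible. So is a uniformly random set of $q$ entries. Throughout,

$$\mathcal E=\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2,\qquad \rho=\frac{L\Delta}T,\qquad M=\frac1{1-\beta},\qquad H^2=\zeta^2+\frac{\sigma^2}{\tau+M}.$$

## 3 Memory-Based Distributed SGD

**Algorithm 1 (M-DSGD).** Fix $\beta\in[0,1)$ and set $g_{-1,k}=u_{0,k}=0$. For $t=0,\dots,T-1$:

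1. Worker $k$ computes $g_{t,k}=\beta g_{t-1,k}+(1-\beta)G_{t,k}$ and $v_{t,k}=u_{t,k}+g_{t,k}$.
2. It chooses a mask $m_{t,k}$, sends $c_{t,k}=m_{t,k}\odot v_{t,k}$, and stores $u_{t+1,k}=v_{t,k}-c_{t,k}$.
3. The server sets $w_{t+1}=w_t-\gamma_t\bar c_t$.

This is the algorithm of Zhao et al. (2019) with both buffers multiplied by $p(1-\beta)$. Their learning rate is $\eta_t=(1-\beta)\gamma_t$. A *schedule* is any deterministic sequence $(\gamma_t)$, so stagewise decay is included.

### 3.1 Relation to Existing Analyses

With $\beta=0$ and constant $\gamma$, Algorithm 1 is classical error feedback. Our upper bound then reduces to that of Stich (2020), who left open whether its dependence on $\zeta$ is intrinsic.

Fatkhullin et al. (2023) showed that momentum helps a different mechanism, EF21, and their double-momentum method has a $T^{-3/4}$ upper bound term with no assumption on heterogeneity. The idea of tuning $\beta$ to reduce the variance that reaches the compressor is theirs.

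Huang et al. (2022) proved the lower bound $\sqrt{\rho\sigma^2/p}+\rho\tau$ for a broad class of algorithms with worst-case compressors. They nearly attained it with large batches and repeated compression. Their lower bound therefore cannot detect the additional terms studied here. Berg Thomsen et al. (2025, 2026) give tight analyses of error feedback over the whole class of contractive compressors. Our result plays the role for top-K that the sharp bounds of Glasgow et al. (2022) play for local SGD.

## 4 Transformation Equation and Size of the Memory

The upper bound starts from the transformation equation.

**Lemma 3 (Zhao et al., 2019).** For constant $\gamma$, the sequence $z_t=w_t-\gamma\bar u_t-\gamma(M-1)\bar g_{t-1}$ satisfies $z_{t+1}=z_t-\gamma\bar G_t$.

This follows from $\bar c_t+\bar u_{t+1}=\bar u_t+\bar g_t$ and $M\bar g_t=(M-1)\bar g_{t-1}+\bar G_t$.

The two parts of $w_t-z_t$ behave differently. The momentum part is linear in the noise, so it averages over the workers. The memory part need not average, but momentum makes it smaller.

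**Lemma 4 (memory).** For admissible masks and every $\beta$, $\ \|\bar u\|_T^2\le98\,\tau^2(\mathcal E+17H^2)$.

The noise thus contributes $\tau^2\sigma^2/(\tau+M)$. The usual one-step contraction argument gives only $\tau^2\sigma^2/M$ when $\beta>0$, because $u_t$ and $g_t$ are correlated. We instead treat the sending times of each coordinate as stopping times. Proofs not given in the text are in the appendix.

## 5 Convergence

Define

$$R(\beta)=\sqrt{\frac{\rho\sigma^2}p}+\rho\tau+\rho M+(\rho\tau H)^{2/3}.$$

**Theorem 5 (upper bound).** For admissible masks, every problem in $\mathcal P$ and every constant $0<\gamma\le1/(30L(\tau+M))$,

$$\mathcal E\lesssim\frac\Delta{\gamma T}+\frac{\gamma L\sigma^2}p+\gamma^2L^2\tau^2H^2.$$

A suitable constant $\gamma\ge0$ gives $\mathcal E\lesssim\min\{L\Delta,R(\beta)\}$.

Our main result is that all four terms are necessary. Let $q_0=C\tau\,49^T\log(12pT)$, where $C$ is a large absolute constant.

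**Theorem 6 (exact rate).** Let $q\ge q_0$ and use the top-K mask. For every $\beta\in[0,1)$,

$$\inf_{\text{constant }\gamma\ge0}\ \sup_{\mathcal P}\ \mathcal E\ \asymp\ \min\{L\Delta,R(\beta)\}.$$

With the term $\rho M$ deleted, the lower bound holds for every schedule.

**Corollary 7.** In the setting of Theorem 6:

1. If $1-\beta\ge q/d$, the rate has the same order as for $\beta=0$, and no schedule improves it.
2. The best rate over $\beta$ and constant $\gamma$ has order
$$\min\Big\{L\Delta,\ \sqrt{\rho\sigma^2/p}+\rho\tau+(\rho\tau\zeta)^{2/3}+\rho^{3/4}(\tau\sigma)^{1/2}\Big\}.$$
It is attained at $M=\max\{1,\rho^{-1/4}(\tau\sigma)^{1/2}\}$.

Part 1 is the case $M\le\tau$. Part 2 follows by minimizing $\rho x+(\rho\tau\sigma)^{2/3}x^{-1/3}$ over $x=\tau+M$.

For $\zeta=0$ and $\Lambda=\sigma^2T/(L\Delta\tau^2)\ge1$, the two rates are, below the cap $L\Delta$,

$$\rho\tau\big(\sqrt{\Lambda/p}+\Lambda^{1/3}\big)\qquad\text{and}\qquad\rho\tau\big(\sqrt{\Lambda/p}+\Lambda^{1/4}\big).$$

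This gives the limits on linear speedup in Table 1. Momentum helps only when its averaging time $M$ exceeds the average time $\tau$ between two transmissions of a coordinate. It never reduces the heterogeneity term.

## 6 Top-K Meets Noisy Coordinates

The lower bounds for the term $(\rho\tau H)^{2/3}$ share one mechanism. Noise in irrelevant coordinates keeps the top-K threshold high. A coordinate with a small true gradient then waits a long time. It waits equally long on every worker, so averaging does not help.

The next lemma turns waiting into slow convergence. It uses the idea of fitting an objective to a trajectory, as in Cartis et al. (2010) and Drori and Shamir (2020).

**Lemma 8 (staircase).** For $\alpha>0$ and a finite set $S\subset\mathbb R$, let $h_{\alpha,S}$ have derivative $(\alpha-L\operatorname{dist}(x,S))_+$. This derivative is $L$-Lipschitz and equals $\alpha$ on $S$. Moreover, $\sup h_{\alpha,S}-\inf h_{\alpha,S}\le|S|\alpha^2/L$.

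The last claim holds because the derivative is bounded by a sum of $|S|$ triangles of area $\alpha^2/L$.

We use the lemma as follows. Suppose that, when coordinate $j$ receives the constant gradient $\alpha$, all workers send it at the same $J$ deterministic times. For any schedule, $w_t^{(j)}$ then stays in a deterministic set $S$ with $|S|\le1+J$. By induction on $t$, taking $h_{\alpha,S}$ as the objective in that coordinate reproduces the same run.

**Proposition 9 (three samples).** Let $d=6$, $q=3$ and $\beta=0$. For every $p$ and every schedule, there is a problem in $\mathcal P$ with three training samples, shared by all workers, on which top-K surely has

$$\min_{t<T}\|\nabla F(w_t)\|^2\gtrsim\min\{L\Delta,\sigma^2,(\rho\sigma)^{2/3}\}.$$

*Proof.* Let $A=\sigma/\sqrt6$. The noise in coordinates 1–3 is a uniformly random cyclic shift of $(2A,-A,-A)$. Coordinate 4 receives a constant gradient $a<A$ with $A/a\notin\mathbb Z$. The other coordinates are idle.

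While coordinate 4 is below $A$, the three noisy entries are sent. After $\lceil A/a\rceil$ iterations it exceeds $A$ and is sent in place of one entry $-A$. In the next iteration that entry becomes $-2A$ or $A$, so all three noisy entries are sent again.

Every worker therefore sends coordinate 4 exactly once every $\lceil A/a\rceil$ iterations. Take $F(w)=h_{a,S}(w^{(4)})$. The requirement $a^2(1+Ta/A)\le L\Delta$ allows $a\asymp\min\{\sqrt{L\Delta},\sigma,(\rho\sigma)^{1/3}\}$. ∎

With momentum the threshold is random. In high dimension, however, it is nearly the same on all workers.

**Proposition 10 (general case).** Let $q\ge q_0$. For every $\beta$ and every schedule, there is a problem in $\mathcal P$ on which top-K has

$$\mathcal E\gtrsim\min\{L\Delta,H^2,(\rho\tau H)^{2/3}\}.$$

The data sets are finite, and each sample loss equals $F$ plus a linear function.

The dimension $\tau q_0$ is exponential in $T$. Up to a logarithm, the exponents of $T$ and $M$ already appear in logarithmic dimension.

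**Proposition 11 (small dimension).** Let $d=2q$, where $q\ge C\log(2pT)$ is a multiple of 10. For every $\beta$ and every schedule, there is a problem in $\mathcal P$ with i.i.d. data and additive noise on which top-K has

$$\mathcal E\gtrsim\min\big\{L\Delta,\ (\rho\sigma)^{2/3}(M\log(2MT))^{-1/3}\big\}.$$

## 7 Position of the Momentum and Choice of $m_{t,k}$

Lin et al. (2018) argued against applying momentum after aggregation. In that variant the workers run Algorithm 1 without momentum, and the server uses

$$\tilde g_t=\beta\tilde g_{t-1}+(1-\beta)\bar c_t,\qquad w_{t+1}=w_t-\gamma\tilde g_t,\qquad\tilde g_{-1}=0.$$

Without sparsification the two variants coincide. With top-K their rates differ.

**Theorem 12 (server momentum).** Let $\zeta=0$, $\Lambda\ge1$ and $q\ge q_0$. The server variant with top-K satisfies

$$\inf_{\beta,\ \text{constant }\gamma\ge0}\ \sup_{\mathcal P}\ \mathcal E\asymp\min\Big\{L\Delta,\ \sqrt{\rho\sigma^2/p}+\rho^{2/3}(\tau\sigma^2)^{1/3}\Big\},$$

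which is the rate without momentum.

Now suppose that all workers share one uniformly random mask and that $\beta=0$. The averaged buffers follow Algorithm 1 for a single worker with variance $\sigma^2/p$. Theorem 5 gives

$$\mathcal E\lesssim\sqrt{\rho\sigma^2/p}+\rho\tau+(\rho\sigma^2/p)^{1/3}(\rho\tau)^{1/3}\lesssim\rho\tau\big(\sqrt{\Lambda/p}+1\big).$$

This benefit of linear compressors was noted by Stich (2020). Our lower bounds turn it into a separation. Suppose that $\zeta=0$, $p\ge\Lambda\ge1$ and $\rho\tau\Lambda^{1/3}\le L\Delta$. Then the worst-case error of top-K is larger by a factor $\gtrsim\Lambda^{1/3}$ without momentum, and by a factor $\gtrsim\Lambda^{1/4}$ with the best momentum and constant learning rate.

## 8 Conclusion

We determined the worst-case rate of top-K M-DSGD for every momentum. Top-K creates a waiting time that more workers cannot shorten. Momentum on the workers shortens it, while momentum on the server does not improve the rate.

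The results have limits. The joint sharpness in all parameters uses exponential dimension, and the term $\rho M$ is proved necessary only for constant learning rates. The gain requires $1-\beta\ll q/d$, so it does not explain experiments with $\beta=0.9$ and $q/d=0.001$. We do not treat convex problems or momentum factor masking.

## Appendix A. Upper Bounds

### A.1 Proof of Lemma 4

Fix a worker and drop its index from the buffers. Write $g_t=g_t^{\rm d}+e_t$, where the two parts are the exponential averages of $\nabla F_k(w_t)$ and of $\xi_t$. Then

$$\|g^{\rm d}\|_T\le\|\nabla F_k(w)\|_T,\qquad\mathbb E\|e_t\|^2\le\frac{1-\beta}{1+\beta}\sigma^2\le\frac{\sigma^2}M.$$

Put $\nu^2=\sigma^2\min\{16\tau,\tau^2/M\}$, so that $\nu^2\le17\tau^2\sigma^2/(\tau+M)$.

**Step 1: noise in one window.** Let $J$ consist of at most $\tau$ consecutive times. Run the memory recursion on $J$ from zero, with input $e_t$ and arbitrary masks that do not depend on later samples. We claim that the expected sum of the squared norms of the messages is at most $\nu^2$.

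Consider one coordinate. Adding a transmission at the end of $J$ can only increase the sum. The sending times then partition $J$ into intervals $(s,r]$ whose endpoints are stopping times. The message of such an interval is $\sum_{s<t\le r}e_t$, so Cauchy–Schwarz gives the bound $\tau^2\sigma^2/M$.

For the other bound, write

$$\sum_{s<t\le r}e_t=e_s\sum_{i=1}^{r-s}\beta^i+(1-\beta)\sum_{s<t\le r}\beta^{r-t}\sum_{s<i\le t}\xi_i.$$

The second term has modulus at most $\max_{s<t\le r}|\sum_{s<i\le t}\xi_i|$. The indicator of $s<i\le r$ is predictable. By Doob's inequality, the expected squares of these terms, summed over intervals and coordinates, total at most $4\tau\sigma^2$.

Since $(\sum_{i=1}^n\beta^i)^2\le\frac{1+\beta}{1-\beta}\sum_{i=1}^n\beta^{2i}$, the square of the first term is at most

$$\frac{1+\beta}{1-\beta}\sum_{s<t\le r}\ \max_{i\le t}(\beta^{t-i}e_i)^2.$$

For fixed $t$, the sequence $\beta^{t-i}e_i$ is a martingale in $i$ that ends at $e_t$. By Doob's inequality these terms also total at most $4\tau\sigma^2$. The claim follows from $(x+y)^2\le2x^2+2y^2$.

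**Step 2: contraction over a window.** Let $U_t^2=\mathbb E\|u_t\|^2$, $J=\{(t-\tau)_+,\dots,t-1\}$, and

$$\Omega_t=\Big(\tau\sum_{r\in J}\mathbb E\|g_r^{\rm d}\|^2\Big)^{1/2}+\nu.$$

Given the actual masks, the recursion on $J$ is linear. Split $u,v,c$ into a part coming from the memory at the start of $J$ (superscript $0$) and a part coming from the inputs during $J$ (a prime).

Step 1 and Cauchy–Schwarz give $\sum_{r\in J}\mathbb E\|c_r'\|^2\le\Omega_t^2$. Replacing the mask at time $r$ by the all-ones mask also gives $\mathbb E\|v_r'\|^2\le\Omega_t^2$. In particular, $U_t\le\Omega_t$ for $t<\tau$.

For $t\ge\tau$, put $x^2=\mathbb E\|u_t^0\|^2$ and $y^2=\sum_{r\in J}\mathbb E\|c_r^0\|^2$. Then $x^2+y^2=U_{t-\tau}^2$. Since $\|u_t^0\|\le\|v_r^0\|$ for $r\in J$, admissibility gives

$$x\le\Big(\frac1\tau\sum_{r\in J}\mathbb E\|v_r\|^2\Big)^{1/2}+\Omega_t\le\Big(\sum_{r\in J}\mathbb E\|c_r\|^2\Big)^{1/2}+\Omega_t\le y+2\Omega_t.$$

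Hence $2x\le\sqrt2\,U_{t-\tau}+2\Omega_t$, and so

$$U_t\le x+\Omega_t\le U_{t-\tau}/\sqrt2+2\Omega_t.$$

Taking root mean squares over $t<T$ yields $\|u\|_T\le7(\tau\|\nabla F_k(w)\|_T+\nu)$. Finally, $\frac1p\sum_k\|\nabla F_k(w)\|_T^2\le\mathcal E+\zeta^2$. Squaring and averaging over $k$ proves the lemma. ∎

### A.2 Proof of Theorem 5

Smoothness and Lemma 3 give

$$\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\gamma\,\mathbb E\langle\nabla F(z_t),\nabla F(w_t)\rangle+\frac{L\gamma^2}2\Big(\mathbb E\|\nabla F(w_t)\|^2+\frac{\sigma^2}p\Big).$$

The inner product is at least $\frac12\|\nabla F(w_t)\|^2-\frac{L^2}2\|z_t-w_t\|^2$. Also $\|\bar g\|_T^2\le2\mathcal E+2\sigma^2/(pM)$. Summing over $t$ and using $\gamma L\le1/2$ and Lemma 4, we get

$$\frac{\mathcal E}4\le\frac\Delta{\gamma T}+\frac{\gamma L\sigma^2}{2p}+\gamma^2L^2\Big(98(\tau+M)^2\mathcal E+1666\,\tau^2H^2+\frac{2M\sigma^2}p\Big).$$

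The coefficient of $\mathcal E$ on the right is below $1/8$, and $\gamma LM\le1$. This proves the first claim. The choice

$$\gamma=\min\Big\{\frac1{30L(\tau+M)},\ \sqrt{\frac{p\Delta}{L\sigma^2T}},\ \Big(\frac\Delta{L^2\tau^2H^2T}\Big)^{1/3}\Big\}$$

gives $\mathcal E\lesssim R(\beta)$, and $\gamma=0$ gives $\mathcal E\le2L\Delta$. ∎

## Appendix B. Lower Bounds

Write $\phi_t=1-\beta^{t+1}$. A constant gradient $\alpha$ produces the momentum $\alpha\phi_t$.

### B.1 An Ideal Coordinate

Assume $H>0$, and set

$$\ell=\lceil\tau/20\rceil,\qquad W=\lceil200(\tau+M)\rceil,\qquad N=40W,\qquad B=\max\Big\{\frac\sigma{2\sqrt N},\frac\zeta4\Big\}\asymp H,$$

$$\epsilon=\frac1{20}\min\big\{\sqrt{L\Delta},\,B,\,(\rho\tau B)^{1/3}\big\},\qquad a=\frac\epsilon{\sqrt d},\qquad b=\frac B{\sqrt d},\qquad n=\frac{\tau b}{80a}.$$

These choices give

$$4\epsilon^2(1+8T/n)\le L\Delta.\tag{1}$$

We define a disturbance $Y_{t,k}$ for worker $k$ in one of two ways.

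- If $B=\sigma/(2\sqrt N)$, let $Y_{t,k}=1-NZ_{t,k}$, with independent $Z_{t,k}\sim\text{Bernoulli}(1/N)$.
- Otherwise $p\ge2$. Fix a vector in $\{-1,1,2\}^p$ with zero sum. Let $(Y_{t,k})_k$ be a uniformly random permutation of it, the same for all $t$.

In both cases the law of $(Y_{t,k})_t$ does not depend on $k$, and $\mathbb E|Y_{t,k}|\le2$. On any window of at most $2W$ times, this sequence is constant with modulus at least 1, except with probability at most $1/20$.

An *ideal coordinate* has an independent amplitude $\theta$, uniform on $[1,2]$, and one of two types.

- With probability $3/4$ it is a *jamming* coordinate, with gradient $b\theta Y_t$.
- Otherwise it is a *signal* coordinate, with gradient $a\theta\chi_t$. Here $\chi_t\in[-1,1]$ is a prescribed function of the coordinate's earlier sending times.

It follows the scalar recursion for $g_t,v_t,u_t$ and is sent exactly when $|v_t|>\lambda_t$. The deterministic thresholds $\lambda_t$ are chosen successively so that $\Pr(|v_t|>\lambda_t)=1/\tau$.

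**Lemma 13.** The thresholds exist, $|v_t|$ has no atom in $(0,\infty)$, and

$$\Pr\Big(|v_t|\ge\tfrac b2\phi_t\min\{\ell,t+1\}\Big)\ge0.55.\tag{2}$$

Every message of a signal coordinate accumulates more than $n$ iterations. If it is sent at time $t$, its modulus exceeds $2an\phi_t$.

*Proof.* Suppose that the thresholds before time $t$ have been defined. Given the type, the disturbances and the sending times, $v_t$ is a fixed multiple of $\theta$. There are finitely many such cases, so $|v_t|$ has no positive atom.

Each iteration removes the largest $1/\tau$ fraction of the distribution of $|v_s|$. Thus $\mathbb E|u_{s+1}|\le(1-1/\tau)\mathbb E|v_s|$. Since $\mathbb E|g_s|\le4b$, we get $\mathbb E|u_s|\le4b\tau$ for $s\le t$.

Each of the following events has probability at most $1/20$. The last two are used only when $t\ge2W$.

- The coordinate is sent at a time in $(t-\ell,t)$.
- The disturbance is not constant with modulus at least 1 on the times in $(t-2W,t]$.
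- $|g_{t-2W}|>80b$.
- $|u_{t-W+1}|>80b\tau$.

With probability at least $0.55$, the coordinate is jamming and none of these events occurs. By symmetry, suppose that its recent gradients are positive, and hence at least $b$.

If $t<2W$, then $g_s\ge b\phi_s$ for all $s\le t$. Since $\phi_s\ge\frac{s+1}{t+1}\phi_t$, the last $\min\{\ell,t+1\}$ terms alone give the bound in (2).

If $t\ge2W$, then $g_s\ge b-81b\beta^W\ge b/2$ on $(t-W,t]$. If the coordinate was sent in this window before time $t$, then $v_t\ge\ell b/2$. Otherwise $v_t\ge Wb/2-80b\tau\ge\ell b/2$. This proves (2).

Since $0.55>1/\tau$, the threshold $\lambda_t$ exists and is at least $\frac b2\phi_t\min\{\ell,t+1\}$.

A signal message that accumulates $i\le t+1$ iterations has modulus at most $2a\phi_ti$. Hence $i>\frac b{4a}\min\{\ell,t+1\}$. As $b\ge4a$, the minimum must be $\ell$. Both remaining claims follow from $\ell\ge\tau/20$. ∎

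### B.2 Top-K Follows the Ideal Coordinates

The next argument is a coupling in the style of propagation of chaos (Sznitman, 1991). Given $\theta$, the path of an ideal signal coordinate is deterministic. Let $\hat w_t(\theta)$ be the parameter obtained by feeding its messages to the server.

**Lemma 14.** Let $q\ge q_0$. Suppose that the following hold for every $\theta$.

- There is a function $h_\theta$ with $L$-Lipschitz derivative such that $h_\theta'(\hat w_t(\theta))=a\theta\chi_t$ for all $t<T$.
- $h_\theta(0)-\inf h_\theta\le\Delta/d$.
- $\chi_t=1$ for at least $3T/4$ of the times $t<T$.

Then top-K has $\mathcal E\ge\epsilon^2/14$ on some problem in $\mathcal P$.

*Proof.* Draw types, amplitudes and disturbances independently for the $d$ coordinates. Types and amplitudes are shared by all workers. The sample loss of worker $k$ at time $t$ is

$$\sum_{j\text{ signal}}h_{\theta_j}(w^{(j)})+\sum_{j\text{ jamming}}b\theta_jY_{t,k}^{(j)}w^{(j)}.$$

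Once the types, amplitudes and permutations are fixed, $F$ is the first sum. For the first kind of disturbance, the data are i.i.d. and the variance is at most $4b^2dN=\sigma^2$. For the second kind, there is no noise and the heterogeneity is at most $16b^2d=\zeta^2$. So the problem lies in $\mathcal P$.

Let $\delta_t=7^{t-T}/(20\tau)$. By Lemma 13 there are $\lambda_t^-<\lambda_t<\lambda_t^+$ with

$$\Pr(|v_t|>\lambda_t^\pm)=1/\tau\mp\delta_t.$$

For each worker, the ideal paths driven by its disturbances are i.i.d. over the coordinates. Consider the number of these paths above $\lambda_t^\pm$ in modulus, for each time, worker and sign, together with the number of signal coordinates. Let $\mathcal A$ be the event that all $2pT+1$ counts are within $\delta_0d/2$ of their means. Hoeffding's inequality gives

$$\Pr(\mathcal A^c)\le6pT\,e^{-\delta_0^2d/2}\le1/2.$$

Fix types, amplitudes and permutations for which $\mathcal A$ has conditional probability at least $1/2$.

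Call a coordinate *critical* for worker $k$ at time $t$ if its ideal value satisfies $\lambda_t^-<|v_t|\le\lambda_t^+$. On $\mathcal A$ there are at most $3\delta_td$ such coordinates. The set $\mathcal C_{t,k}$ of coordinates that were critical before time $t$ therefore satisfies

$$|\mathcal C_{t,k}|\le3d\sum_{s<t}\delta_s<\delta_td/2.$$

We show by induction that, on $\mathcal A$, the real and ideal values $v_t$ agree outside $\mathcal C_{t,k}$. This holds at $t=0$. Assume that it holds up to time $t$.

Then fewer than $q$ real values exceed $\lambda_t^+$ in modulus, and more than $q$ exceed $\lambda_t^-$. So top-K sends every entry above $\lambda_t^+$ and no entry at or below $\lambda_t^-$. The real and ideal decisions thus agree outside $\mathcal C_{t+1,k}$.

It remains to compare the next gradients. Jamming gradients do not depend on $w$. A signal coordinate is critical for all workers or for none. If it has not been critical, every worker has sent its ideal messages. Its parameter is then $\hat w_{t+1}(\theta_j)$, and its next gradient is the ideal one. This completes the induction.

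On $\mathcal A$, at least $d/4-\delta_0d/2-\delta_Td/2\ge d/5$ signal coordinates are never critical. Therefore $\mathcal E\ge\frac12\cdot\frac d5\cdot\frac34a^2\ge\epsilon^2/14$. ∎

### B.3 Proof of Proposition 10

Take $\chi_t\equiv1$. By Lemma 13, the set $S=\{\hat w_t(\theta):t<T\}$ has at most $1+T/n$ points. Let $h_\theta=h_{a\theta,S}$. By Lemma 8 and (1), its range is at most $4a^2(1+T/n)/L\le\Delta/d$. Lemma 14 applies. ∎

### B.4 Proof of Theorem 6

The upper bound is Theorem 5. For the lower bound, it suffices to obtain each term of $R(\beta)$, capped at $L\Delta$, on a separate problem.

**(a) The term $\sqrt{\rho\sigma^2/p}$.** We use Theorem 1 of Arjevani et al. (2023), which states the following for absolute constants $c,c'>0$. For $\varepsilon\le c'\sqrt{L\Delta}$, there are an $L$-smooth $F$ in dimension $O(L\Delta/\varepsilon^2)$ with $F(0)-\inf F\le\Delta$ and an unbiased oracle of variance at most $\sigma^2$ on which every zero-respecting algorithm needs $cL\Delta\sigma^2/\varepsilon^4$ queries to reach $\mathbb E\|\nabla F\|\le\varepsilon$. An algorithm is zero-respecting if each query is supported on coordinates in which some earlier answer was nonzero.

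M-DSGD is zero-respecting and makes $pT$ queries. Take $\varepsilon^2$ to be a small multiple of $\min\{L\Delta,\sqrt{\rho\sigma^2/p}\}$. In view of (b), we need this only when $\sqrt{\rho\sigma^2/p}\ge\rho\tau$. The dimension is then $O(T)$, and we pad with idle coordinates.

**(b) The term $\rho\tau$.** Use identical workers and no noise. Give coordinate $j$ the constant gradient $\alpha\theta_j$, with $\theta_j\in[1,2]$. Its possible values are $\alpha\theta_j\sum_{i=s}^t\phi_i$, so generic $\theta_j$ exclude ties. All workers then act identically.

The sets $S_j$ of visited values satisfy $\sum_j|S_j|\le d+qT$. Hence $F=\sum_jh_{\alpha\theta_j,S_j}(w^{(j)})$ has range at most $4\alpha^2d(1+T/\tau)/L$. Setting this equal to $\Delta$ gives

$$\mathcal E\ge\alpha^2d\gtrsim\min\{L\Delta,\rho\tau\}.$$

**(c) The term $(\rho\tau H)^{2/3}$.** If $H^2\ge\rho\tau$, then $H^2\ge(\rho\tau H)^{2/3}$ and Proposition 10 applies. Otherwise $(\rho\tau H)^{2/3}\le\rho\tau$ and (b) applies.

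Parts (a)–(c) hold for every schedule.

**(d) The term $\rho M$, for constant $\gamma$.** Let $F=\frac L2(w^{(1)}-x_*)^2$ with $x_*=\sqrt{2\Delta/L}$, without noise. The only nonzero entry is always sent. With $x_t=1-w_t^{(1)}/x_*$ and $\kappa=\gamma L(1-\beta)$, we have

$$x_{t+1}=(1+\beta-\kappa)x_t-\beta x_{t-1},\qquad x_{-1}=x_0=1,\qquad\|\nabla F(w_t)\|^2=2L\Delta x_t^2.$$

If $M<2$, the term $t=0$ suffices. Otherwise put $y_t=\beta^{-t/2}x_t$ and $\mu=(1+\beta-\kappa)/(2\sqrt\beta)$. Then

$$y_{t+1}+y_{t-1}=2\mu y_t,\qquad y_0=1,\qquad y_1=2\mu-\sqrt\beta.$$

If $|\mu|>1$, then $|y_t|$ is nondecreasing. If $\mu=\cos\vartheta$, then $y_{2t}+1=2\cos(t\vartheta)y_t$. In both cases $y_t^2+y_{2t}^2\ge1/5$.

Let $T'=\min\{T,\lceil M\rceil\}$. Summing over $2t<T'$ gives $\sum_{t<T'}y_t^2\ge T'/20$. Since $\beta^t\ge1/4$ for $t<M$, we get

$$\mathcal E\ge\frac{L\Delta T'}{40T}\gtrsim\min\{L\Delta,\rho M\}.\qquad∎$$

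### B.5 Proof of Proposition 11

The parameters in this subsection are chosen afresh. Let $\delta=1/(10T^2)$. Choose an integer $W\asymp M\log(2MT)$ with $W\ge3M$ so large that $N=100W$ satisfies $N\beta^W\le\delta/2$.

Use $1.5q$ jamming coordinates with gradients $b(1-NZ_t)$, where the $Z_t$ are independent Bernoulli$(1/N)$ variables and $1.5qb^2N=\sigma^2$. Use $0.1q$ signal coordinates with constant gradient $a$. The other coordinates are idle.

Call a jamming coordinate *clean* at time $t$ if $Z_s=0$ throughout $(t-2W,t]$. A clean coordinate satisfies

$$(1-\delta)b\phi_s\le g_s\le b\phi_s\qquad\text{for }s\in(t-W,t].$$

A coordinate fails to be clean with probability at most $1/50$. By Hoeffding's inequality, with probability at least $1/2$, every worker has at most $0.1q$ such coordinates at every time. We work on this event.

We claim that the $q$-th largest modulus always lies in $[(1-\delta)b\phi_t,\,b\phi_t]$. Assume this before time $t$, so that all stored entries have modulus at most $b$.

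For the lower end, note that a clean coordinate has $u_t\ge0$. If $t<2W$, all its inputs were positive. Otherwise its last three increments were each at least $0.45b$. Thus at least $1.4q$ values are at least $(1-\delta)b\phi_t$.

For the upper end, note that if $t\ge1$, at least $0.9q$ jamming coordinates were sent at time $t-1$. So at most $0.6q$ of them have nonzero memory. Adding the unclean and the signal coordinates, at most $0.8q$ values exceed $b\phi_t$ in modulus. This proves the claim.

A signal value at time $t$ has the form $a\sum_{i=s}^t\phi_i$. For each of at most $T^2$ pairs $(s,t)$, it lies in the band above only when $\log a$ belongs to an interval of length at most $2\delta$. Since $2\delta T^2<\log2$, every interval $[a_0/2,a_0]$ contains an $a$ that avoids all bands.

For this $a$, every worker sends a signal coordinate exactly when its value exceeds $b\phi_t$. This takes more than $b/a$ iterations. By Lemma 8 we need only $0.1qa^2(1+Ta/b)\le L\Delta$. This allows

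$$qa^2\asymp\min\{L\Delta,(\rho\sigma/\sqrt N)^{2/3}\},$$

and $\mathcal E\ge qa^2/20$. ∎

### B.6 Proof of Theorem 12

The upper bound is Theorem 5 with $\beta=0$. Parts (a) and (d) of B.4 apply unchanged to the server variant.

Use B.1 with zero worker momentum. Then $\phi_t=1$ and $B^2\asymp\sigma^2/\tau\ge\rho\tau$, so

$$\epsilon^2\asymp\min\{L\Delta,\rho^{2/3}(\tau\sigma^2)^{1/3}\}.$$

It remains to prove $\mathcal E\gtrsim\epsilon^2$. From here on, $\beta$ and $M$ refer to the server. Write $\alpha=a\theta$.

**Case 1: $M\ge n/8$.** Part (d) and (1) give $\mathcal E\gtrsim\min\{L\Delta,\rho n\}\ge\epsilon^2$.

**Case 2: $\gamma Ln\le8$.** Take $\chi_t\equiv1$. The ideal parameter stays in the interval $S=[-\gamma\alpha T,0]$. Let $h_\theta'(x)=(\alpha-L\operatorname{dist}(x,S))_+$. The range of $h_\theta$ is $\alpha^2(\gamma T+1/L)$, which is at most $\Delta/d$ by (1). Lemma 14 applies.

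**Case 3: $M<n/8$ and $\gamma Ln>8$.** Put $x_t=-\hat w_t(\theta)$. We construct $\psi(x)=h_\theta'(-x)$ along the ideal path, starting from $\psi\equiv\alpha$. The first message is then positive.

Suppose that all messages so far are positive and that one is sent at time $t$. Until the next message,

$$x_{t+i}=x_t+(1-\beta^i)D,\qquad D=\gamma M\tilde g_t>2a\gamma n\ge8\alpha/L,$$

where we used Lemma 13. On $I=[x_t,x_t+3D/4]$, redefine

$$\psi(x)=\max\{-\alpha,\ \alpha-L\operatorname{dist}(x,\partial I)\}.$$

This keeps $\psi$ $L$-Lipschitz and changes no value that has been observed.

The path spends at most $2M<n/4$ iterations in the interior of $I$. The next message accumulates more than $n$ iterations. It is therefore positive, and it is sent after the path has left $I$. So the construction can continue.

There are at most $T/n$ messages, so the gradient equals $\alpha$ at $3T/4$ or more of the times. Given the sending times, all positions, lengths and gradients are proportional to $\theta$. Hence $\chi_t=\psi(x_t)/\alpha$ depends only on the earlier sending times, as B.1 requires. For sending patterns that violate the spacing in Lemma 13, which never occur, set $\chi_t=1$.

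Finally,

$$\int_I\psi=-\alpha\Big(\frac{3D}4-\frac{4\alpha}L\Big)\le-\frac{\alpha D}4.$$

The integral of $\psi$ from $x_t$ is thus at most $\alpha^2/(2L)$ throughout $I$, and it is nonpositive throughout $[x_t+3D/4,\,x_t+D]$. Beyond the last point $x_t+D$, or beyond $0$ if there is no message, let $\psi$ decrease to zero with slope $-L$ and stay there. Then

$$h_\theta(0)-\inf h_\theta=\sup_x\int_0^x\psi\le\frac{\alpha^2}{2L}\le\frac\Delta d.$$

Lemma 14 completes the proof. ∎
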